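\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\rI}{\rho_{\mathrm{I}}}
\newcommand{\rII}{\rho_{\mathrm{II}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Validating Deep Regression for Repeated Measurements under Covariate Shift:
Minimax Rates and the Value of the Density Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network fitted to repeated measurements is to be used in a target domain where no responses
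are observed. We determine how accurately its $L_2$ distance from the regression function in that
domain can be estimated, given $N$ source observations on $n$ subjects and $M$ target covariates.
We assume a regression function on $[0,1]^d$ of known H\"older smoothness $\zeta$, independent
covariates, bounded subject effects, and noise of bounded but unknown variance. The density ratio
is bounded or has a bounded moment of order above two, and the covariate distributions are otherwise
arbitrary. For both a known and an unknown ratio we obtain the minimax rate. It is exact up to
constants when $\zeta\ge d/4$, apart from three critical cases, and up to logarithms otherwise.
The estimators give finite-sample confidence balls around any independently fitted bounded
network. When $\zeta<d/4$, the rates reveal a benefit of knowing the ratio that does not appear in
estimating the regression function. With enough subjects and target covariates, accuracy $\epsilon$
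requires $N\asymp\epsilon^{-2-d/(2\zeta)}$ if the ratio is known. If it is unknown, then up to a
logarithm $N\asymp\epsilon^{-d/\zeta}$ is required, even when the ratio is at most two and the target
distribution is given. A gap also remains for testing a simple null. For an unknown bounded ratio,
$\zeta<d/4$ and sparsely sampled subjects, the squared separation rate is $N^{-3\zeta/(2\zeta+d)}$,
which is slower than the classical $N^{-4\zeta/(4\zeta+d)}$.
\end{abstract}

\section{Introduction}

In a repeated measurements study, each of $n$ subjects is observed $m$ times, and the observations
on a subject share a random effect. With $N=nm$, a regression function $f_0$ of $d$ variables and
smoothness $\zeta$ can be estimated with squared error $n^{-1}+N^{-2\zeta/(2\zeta+d)}$. This rate
goes back to \citet{CY} for $d=1$. \citet{YYZ} attained it up to logarithms with rectified linear unit
(ReLU) networks, which do much better when $f_0$ has low-dimensional structure. \citet{Li} treats
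more general responses.

Often the responses are available only in a source domain, whose covariate distribution $P$ differs
from the distribution $Q$ of interest. Estimation under this covariate shift has been studied by
\citet{MPW}, \citet{Feng} and \citet{Zam}, among others. \citet{WXX} combined it with repeated
measurements. They weight a network fit by the density ratio $r=dQ/dP$ and bound its error in four
cases, according to whether $r$ is known or unknown, and bounded or of finite $(2+\delta)$-th moment.

Two questions arise from their work. First, how far from $f_0$ is the network $g$ that was actually
fitted? A worst-case rate says little about this, because networks are used in the hope that $f_0$ is
much simpler than the worst case. There are no target responses to compare with. Weighted source
residuals do not answer the question either, since their mean square includes the unknown variances
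of the noise and of the subject effects. Second, what is gained by knowing $r$? \citet{WXX} obtain
smaller upper bounds when $r$ is known. However, their Theorem C.1 shows that for a bounded ratio
the unweighted estimator, which ignores $r$, already has the optimal rate up to logarithms.

Without shift and with independent observations, the first question is classical. In white noise the
$L_2$ norm can be estimated with squared error $N^{-4\zeta/(4\zeta+d)}$ \citep{LNS}, which is also
the testing rate \citep{IS}. The closest work to ours is \citet{RV}, who estimate the error of an
arbitrary estimator and so obtain adaptive confidence balls, including for regression with a known
design. For an unknown design, \citet{RLTV} and \citet{MS} use smoothness of the design density.
\citet{PS} study goodness-of-fit tests for the mean of longitudinal data. We know of no minimax
theory for the first question under covariate shift.

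We provide this theory for the four cases of \citet{WXX}, and it also answers the second question.
The assumptions are those listed in the abstract. Our contributions are as follows.
\begin{itemize}
\item[1.] We find the minimax squared error for estimating $\|g-f_0\|_{L_2(Q)}$. Put
$\gamma=(1+\delta)/(2+\delta)$, with $\gamma=1$ for a bounded ratio. For an unknown and a known
ratio the rates are, respectively,
\begin{align}
\rI^2&=n^{-1}+N^{-\frac{4\zeta}{4\zeta+d}}+N^{-\gamma}+N^{-\frac{2\zeta}{d}}
 +(N\sqrt M)^{-\frac{2\zeta}{2\zeta+d}}+M^{-1},\label{rateI}\\
\rII^2&=n^{-1}+N^{-\frac{4\zeta}{4\zeta+d}}+N^{-\gamma}+(N+M)^{-\frac{2\zeta}{d}}.\label{rateII}
\end{align}
For $\zeta\ge d/4$ the bounds match up to constants, except for a factor $\log^2N$ in three critical
cases. For $\zeta<d/4$ they match up to $(\log N)^{2\zeta/d}$. No regularity of $P$ or $Q$, and no
smoothness of $g$, is needed.

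\item[2.] We prove that knowing the ratio can change the exponent. Suppose that $\zeta<d/4$ and that
$n^{-1}$ is negligible. A known ratio and a large target sample together give the classical rate
$N^{-4\zeta/(4\zeta+d)}$. With only one of the two, $N^{-2\zeta/d}$ cannot be improved by more than
a logarithm.

\item[3.] We obtain confidence balls with finite-sample coverage, whose expected radius is the
expected error of the fitted network plus a term of the above order. We also show that the cost of
an unknown ratio is not peculiar to such balls. For $\zeta<d/4$, no honest confidence set can
guarantee a squared diameter of smaller order than $N^{-3\zeta/(2\zeta+d)}$, even at $f_0=0$. For a
bounded ratio and sparsely sampled subjects, this is the exact testing rate.
\end{itemize}

Section \ref{sec:model} describes the model and the estimators. Section \ref{sec:theory} states the
results, and Section \ref{sec:disc} discusses what remains open. The proofs are in the appendices.

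Throughout, $\X=[0,1]^d$, $x_+=\max(x,0)$, and $\|\cdot\|_Q$ is the $L_2(Q)$ norm. The constants
$c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d$, $\zeta$ and the constants
$q,\kappa$ below, unless stated otherwise. A dyadic number is one of $1,\frac12,\frac14,\dots$.
For kernels on $\X$, we write $G\preceq G'$ if $G'-G$ is positive semidefinite, and
$\|G\|_{\HS}^2=\iint G^2\,dQ\,dQ$.

\section{Model Estimation}\label{sec:model}

The source data are
\begin{equation}\label{model}
Y_{ij}=f_0(X_{ij})+f_i(X_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m,
\end{equation}
where $X_{ij}\sim P$ and $f_i$ is the effect of subject $i$. The target data are covariates
$X_1^Q,\dots,X_M^Q\sim Q$. We assume $n,M\ge6$. Let $g:\X\to[-1,1]$ be a given measurable function,
for example a truncated network trained on other data. We wish to estimate
\[
\Delta=\|g-f_0\|_Q .
\]

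\begin{definition}[H\"older class]
Write $\zeta=t+\sigma$ with an integer $t\ge0$ and $\sigma\in(0,1]$. A function on $\X$ belongs to
$\mathcal H^\zeta$ if its partial derivatives of order at most $t$ are bounded by one, and those of
order $t$ are $\sigma$-H\"older with constant one in the maximum norm.
\end{definition}

The procedures use $\zeta$ and a bound $\|r\|_{L_q(P)}\le\kappa$, where $q=2+\delta\in(2,\infty]$.
Thus $\gamma=1-1/q\in(\frac12,1]$, and $q=\infty$ is the bounded case.

Split the subjects into three equal folds, and the target covariates likewise, discarding any
remainder. In the rest of this section and in Appendix \ref{app:upper}, the symbols $n,N,M$ denote
the sizes of one fold. This affects only constants. The first two folds give independent pilot
estimators $\tilde f,\tilde f'$ of $f_0$, and the third gives an estimate $\hat Q$ of $Q$. Define
\begin{equation}\label{stat}
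T=\int(\tilde f-g)(\tilde f'-g)\,d\hat Q,\qquad \hat\Delta=\min\{2,\sqrt{T_+}\}.
\end{equation}
The pilots need a small bias, but they need not be consistent. Products of independent undersmoothed
estimators are used by \citet{NR}. Related ideas appear in \citet{DGLW} and, under covariate shift,
in \citet{KW}. The difficulty here is to build such pilots for arbitrary $P$ and $Q$ and every $\zeta$.

\paragraph{Interpolation weights.}
Attach to every covariate an independent label, uniform on $[0,1]$. A function on $\X$ is also
regarded as a function on $\X\times[0,1]$. Let $\phi(x)\in\mathbb R^D$, $D=\binom{d+t}{t}$, list the
monomials of degree at most $t$. A set $S$ of labelled points \emph{represents} $x$ if the vectors
$\phi(y)$, $y\in S$, are linearly independent and
\[
\phi(x)=\sum_{y\in S}c_y\phi(y)\quad\text{with all }|c_y|\le1 .
\]

We use nested partitions of $\X\times[0,1]$, indexed by levels $l=0,\dots,L$ from fine to coarse. A
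cell of level $l$ is the product of a dyadic cube of side $H_l$ and a dyadic interval of length
$1/J_l$. The levels are specified by a number $k\ge1$, a dyadic $h$, and a nonincreasing function
$J(\cdot)$ with values in $\{1,2,4,\dots\}$ and $J(1)=1$:
\begin{itemize}
\item the \emph{upper levels} are $(H_l,J_l)=(H,J(H))$ for dyadic $H\in[h,1]$;
\item the \emph{lower levels} are $(H_l,J_l)=(h,2^iJ(h))$ for $i=1,2,\dots$, up to the first $i$
with $2^iJ(h)\ge k$.
\end{itemize}

Let $\eta$ be a finite set of labelled points and let $z=(x,a)$. Let $l(z,\eta)$ be the lowest level
at which the cell of $z$ contains a subset of $\eta$ that represents $x$. Among these subsets let
$S(z,\eta)$ be the one with the smallest sum of labels, which is almost surely unique. Put
$w(z,y,\eta)=c_y$ for $y\in S(z,\eta)$, and $w(z,y,\eta)=0$ otherwise. If no subset represents $x$,
put $l(z,\eta)=L+1$ and $S(z,\eta)=\emptyset$, with the convention $H_{L+1}=J_{L+1}=1$. Finally,
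average over the label:
\[
W(x,y,\eta)=\int_0^1w((x,a),y,\eta)\,da .
\]

\begin{itemize}
\item \textbf{Scenario I: unknown density ratio.}
\end{itemize}
Take $k=N$. Let $h$ be the smallest dyadic number for which $h^{2\zeta}$ is at least as large as
each summand in \eqref{rateI}. Let $J(H)$ be the smallest power of two with
\begin{equation}\label{J}
J(H)\ge\max\{1,\ H^{d/2-2\zeta},\ (hH)^{-\zeta}M^{-1/2}\}.
\end{equation}
With $\eta=\{Z_{ij}\}$ the labelled source covariates of a fold, the pilot is
\begin{equation}\label{pilot1}
\tilde f(x)=\sum_{i,j}W(x,Z_{ij},\eta)Y_{ij}.
\end{equation}
We let $\hat Q$ be the empirical distribution of the third target fold. The ratio is not estimated.

\begin{itemize}
\item \textbf{Scenario II: known density ratio.}
\end{itemize}
The function $r$ is now given, while $P$ and $Q$ are still unknown. If $\zeta\ge d/4$ or $M<N$, use
the pilot \eqref{pilot1}, with $M=\infty$ in the choice of $h$ and $J$. From the third source fold form
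\begin{equation}\label{Qhat}
\hat Q=\frac1N\sum_{i,j}\min\{r(X_{ij}),\kappa N^{1/q}\}\,\delta_{X_{ij}}.
\end{equation}

If $\zeta<d/4$ and $M\ge N$, we work at a resolution finer than the spacing of the source sample.
Take $k=\frac12\min\{M,N^{2d/(4\zeta+d)}\}$ and $J\equiv1$, and let $h$ be the smallest dyadic
number with $h^d\ge1/(2k)$. Consider the measure
\[
d\mu=\min(1,r)\,dP=\min(1,1/r)\,dQ .
\]
Draw a Poisson number, with mean $k$, of the target covariates of a fold, and keep each with
probability $\min(1,1/r)$. With their labels they form a Poisson process $\eta$ of intensity
$\Lambda=k\mu\otimes\mathrm{Leb}$. If a fold has too few covariates, set $\hat\Delta=0$. The pilot is
\begin{equation}\label{pilot2}
\tilde f(x)=\frac kN\sum_{i,j}\min\{1,r(X_{ij})\}\,W\big(x,Z_{ij},\eta\cup\{Z_{ij}\}\big)\,Y_{ij},
\end{equation}
and $\hat Q$ is as in Scenario I. In \eqref{pilot2} each source observation is inserted, on its own,
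among the target covariates. We will see that this gives exactly the bias that interpolation would
have if responses had been observed at all points of $\eta$.

\section{Theoretical Analysis}\label{sec:theory}

\begin{assumption}\label{A1}
The $X_{ij}$ are independent with law $P$. The target covariates are independent with law $Q$, and
independent of the source data. The ratio $r=dQ/dP$ exists and $\|r\|_{L_q(P)}\le\kappa$, where
$q\in(2,\infty]$ and $\kappa\ge2$.
\end{assumption}
\begin{assumption}\label{A2}
The effects $f_i$ are independent, identically distributed, jointly measurable and independent of
the covariates, with $|f_i|\le1$ and $\E f_i(x)=0$. Given the covariates and the effects, the
$\varepsilon_{ij}$ are independent. The conditional law of $\varepsilon_{ij}$ is an unknown function
of $X_{ij}$, with mean zero and variance at most one.
\end{assumption}
\begin{assumption}\label{A3}
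The regression function $f_0$ belongs to $\mathcal H^\zeta$.
\end{assumption}

Suprema and worst cases below range over all distributions that satisfy these assumptions. In
contrast to the analysis of an unknown ratio by \citet{WXX}, we require neither smoothness nor a
positive lower bound for $r$. Put
\[
\ell_N=\log^2N\quad\text{if } 2\zeta/\gamma\in\{d,\ d+\zeta,\ 2\zeta+d/2\},
\qquad \ell_N=1\quad\text{otherwise}.
\]
Since $\gamma>1/2$, we have $\ell_N=1$ whenever $\zeta\le d/4$.

\subsection{Unknown density ratio}

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. For every measurable $g:\X\to[-1,1]$, the
estimator \eqref{stat} of Scenario I satisfies
\[
\E(\hat\Delta-\Delta)^2\le C\ell_N\,\rI^2 .
\]
\end{theorem}

Our lower bounds also exclude estimation up to a constant factor. For $A\ge2$, call a level
$\epsilon>0$ \emph{$A$-unresolvable} if every test of
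\[
\|f_0\|_Q\le\epsilon/A\qquad\text{against}\qquad\|f_0\|_Q\ge\epsilon
\]
has worst-case error probabilities that sum to at least $1/2$. For $g=0$, every estimator
$\tilde\Delta$ then has $\sup\E(\tilde\Delta-\Delta)^2\ge\epsilon^2/64$, as one sees by thresholding
it at $3\epsilon/4$.

\begin{theorem}\label{T2}
Consider Scenario I under Assumptions \ref{A1}--\ref{A3}, with $g=0$.
\begin{itemize}
\item[(a)] Let $\underline\rho_{\mathrm I}^2$ be \eqref{rateI} with $N^{-2\zeta/d}$ replaced by
$(N\log N)^{-2\zeta/d}$. For every $A\ge2$, some level $\epsilon\ge c_A\underline\rho_{\mathrm I}$
is $A$-unresolvable. In particular,
\[
\inf_{\tilde\Delta}\sup\E(\tilde\Delta-\Delta)^2\gtrsim\underline\rho_{\mathrm I}^2 .
\]
The term $(N\log N)^{-2\zeta/d}$ remains even if $Q$ is known and $r\le2$.
\item[(b)] For every $a>0$, the minimax risk is at least $c_aN^{-2\zeta/d-a}$ even if $Q$ is known
and $1/2\le r\le2$.
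\end{itemize}
\end{theorem}

Each term in \eqref{rateI} has its own cause. The first comes from the subject effects and the second
from the noise. The term $N^{-\gamma}$ is the target mass that the source sample can miss
altogether, and $M^{-1}$ is the mass that the target sample can miss. The mixed term arises because
an error of $g$ counts only if it lies where $Q$ has mass, and only target covariates reveal where
that is. The two terms involving $M$ are dominated by the others once $M\ge N$.

The term $N^{-2\zeta/d}$ has the following explanation. At scales below $N^{-1/d}$, signal can be told
from noise only at the rare places where two source covariates nearly coincide. Such places are
sampled in proportion to the square of the source density. Undoing this distortion requires knowledge
of $P$ at a resolution that the source sample does not provide.

\subsection{Known density ratio}

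\begin{theorem}\label{T3}
Consider Scenario II under Assumptions \ref{A1}--\ref{A3}.
\begin{itemize}
\item[(a)] For every measurable $g:\X\to[-1,1]$, the estimator \eqref{stat} satisfies
\[
\E(\hat\Delta-\Delta)^2\le C\ell_N\,\rII^2 .
\]
\item[(b)] Let $\underline\rho_{\mathrm{II}}^2$ be \eqref{rateII} with its last term replaced by
$\{(N+M)\log(N+M)\}^{-2\zeta/d}$. For every $A\ge2$, some level
$\epsilon\ge c_A\underline\rho_{\mathrm{II}}$ is $A$-unresolvable, even by tests that use $r$. In
particular, the minimax risk for $g=0$ is at least $c\underline\rho_{\mathrm{II}}^2$.
\end{itemize}
\end{theorem}

A known ratio turns target covariates into information about the source design. This is why $N+M$
replaces $N$ in the last term of \eqref{rateII}.

The rates also show how often subjects must be measured. Let $M$ be large, and ignore logarithms.
With a known ratio, $\Delta$ can be estimated to accuracy $n^{-1/2}$ if and only if
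\[
m\gtrsim n^{\max\{d/(4\zeta),\,1/(1+\delta)\}} .
\]
With an unknown ratio one needs in addition $m\gtrsim n^{d/(2\zeta)-1}$. For a bounded known ratio,
the threshold is the square root of the threshold $n^{d/(2\zeta)}$ for estimating $f_0$.

\subsection{Confidence sets and tests}

\begin{corollary}\label{C1}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, and let $\hat f$ be any estimator with values in
$[-1,1]$ computed from independent data. Let $B^2$ be the upper bound in Theorem \ref{T1} or
Theorem \ref{T3}(a), according to the scenario. Compute $\hat\Delta$ for $g=\hat f$, and put
$\hat R=\hat\Delta+B/\sqrt\alpha$ for $\alpha\in(0,1)$. Then
\[
\PP(\|\hat f-f_0\|_Q\le\hat R)\ge1-\alpha,\qquad
\E\hat R\le\E\|\hat f-f_0\|_Q+2B/\sqrt\alpha .
\]
\end{corollary}

This follows from Markov's and Jensen's inequalities, conditionally on $\hat f$. Coverage holds for
every architecture and training algorithm. Any fast rate of the network is passed on to the radius,
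down to the level $B$. For a bounded ratio, this applies to the rates of \citet{YYZ} for smoother or
compositional functions, under their conditions. The lower bounds show that, up to logarithms, $B$
cannot be reduced in a procedure that works for every centre.

One might hope to avoid the cost of an unknown ratio by choosing the centre and the shape of the set
freely. The next theorem shows that part of the cost always remains.

\begin{theorem}\label{T4}
Consider Scenario I under Assumptions \ref{A1}--\ref{A3}, with $\zeta<d/4$. Put
$\rho_*^2=N^{-3\zeta/(2\zeta+d)}$.
\begin{itemize}
\item[(a)] Even if $Q$ is known and $r\le2$, every test of $f_0=0$ against $\|f_0\|_Q\ge c\rho_*$
has worst-case error probabilities that sum to at least $1/2$. For every confidence set with uniform
coverage $0.9$, there is a distribution with $f_0=0$ under which its $L_2(Q)$ diameter is at least
$c\rho_*$ with probability at least $1/4$.
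\item[(b)] Suppose that $q=\infty$ and $n\ge N^{\max\{1/2,\,6\zeta/(2\zeta+d)\}}$. For every
$\alpha\in(0,1)$, a test that uses only the source data separates $f_0=0$ from
$\|f_0\|_Q\ge C_\alpha\rho_*$ with both error probabilities at most $\alpha$.
\end{itemize}
\end{theorem}

The exponent in the condition on $n$ is below one, so part (b) covers $m=1$ and allows $m$ to grow
polynomially. Table \ref{tab} compares the problems.

\begin{table}[ht]
\centering
\caption{Source observations needed for accuracy $\epsilon$ when $\zeta<d/4$, the ratio is bounded,
$m=1$ and $M$ is large. The first row is classical. The second holds up to a logarithm.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Problem & Density ratio & Order of $N$\\
\midrule
Estimating $f_0$ over $\mathcal H^\zeta$ & known or unknown & $\epsilon^{-2-d/\zeta}$\\
Estimating $\Delta$ & unknown & $\epsilon^{-d/\zeta}$\\
Testing $f_0=0$ & unknown & $\epsilon^{-4/3-2d/(3\zeta)}$\\
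Estimating $\Delta$, or testing $f_0=0$ & known & $\epsilon^{-2-d/(2\zeta)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Discussion}\label{sec:disc}

Under Assumptions \ref{A1}--\ref{A3}, the target error of a fitted network can be estimated without
target responses, and \eqref{rateI} and \eqref{rateII} give the attainable accuracy. For
$\zeta\ge d/4$ and $M\ge N$, the two rates have the same order. For $\zeta<d/4$, knowledge of the
ratio can reduce the required number of responses by a polynomial factor.

Several points are not settled. We have not removed the factor $\ell_N$ in the critical cases, nor
the gap $(\log N)^{2\zeta/d}$ for $\zeta<d/4$. The testing rate for an unknown ratio and $\zeta<d/4$
is not determined when subjects are densely sampled or the ratio is unbounded. Our lower bounds for
an unknown ratio use rough ratios, so they do not give the rate when $r$ is assumed to be smooth.
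Finally, we have taken the covariates within a subject to be independent and the number of
measurements to be the same for all subjects.

\appendix
\section{Overview}

Appendix \ref{app:upper} proves the upper bounds, namely Theorems \ref{T1}, \ref{T3}(a) and
\ref{T4}(b). Appendix \ref{app:lower} proves the lower bounds. We use the Mecke equation
\citep[Theorem 4.1]{LP}: for a Poisson process $\eta$ with finite atomless intensity $\Lambda$, and
bounded measurable $F$,
\[
\E\sum_{y\in\eta}F(y,\eta)=\int\E F(y,\eta+y)\,d\Lambda(y),\qquad \eta+y:=\eta\cup\{y\}.
\]
We also use two facts about a positive semidefinite kernel $G$. It satisfies
$\|G\|_{\HS}\le\int G(x,x)\,dQ$, and $G\preceq G'$ implies $\|G\|_{\HS}\le\|G'\|_{\HS}$. Finally,
write $U^{\otimes2}(x,x')=U(x)U(x')$. For any $\theta_l>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\Big(\sum_lU_l\Big)^{\otimes2}\preceq\Big(\sum_l\theta_l\Big)\sum_l\theta_l^{-1}U_l^{\otimes2}.
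\end{equation}

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Two lemmas}

\begin{lemma}\label{L1}
(a) Let $U,U'$ be independent, identically distributed random elements of a Hilbert space, with
finite second moment and covariance operator $G$. Then
$\E(\langle U,U'\rangle_+^{1/2}-\|\E U\|)^2\lesssim\|G\|_{\HS}$, where the norm is the
Hilbert--Schmidt norm.

(b) In \eqref{stat}, let the pilots have mean $f_0+e$ and covariance kernel $G\preceq G_1+G_2$, with
$G_1,G_2$ positive semidefinite. Suppose that $|e(x)|+G_2(x,x)\le C$. Let
$\hat Q=K^{-1}\sum_{i=1}^Kv(X_i)\delta_{X_i}$, with $v\ge0$ and independent, identically distributed
$X_i$, and suppose that $Q'=\E\hat Q\le Q$. If each of
\[
\|e\|_Q^2,\quad\int G_2(x,x)\,dQ,\quad\|G_1\|_{\HS},\quad
\Big(\frac1K\int v\,G_1(x,x)^2dQ\Big)^{1/2},\quad\frac{\|v\|_\infty}K,\quad1-Q'(\X)
\]
is $O(\epsilon^2)$, then $\E(\hat\Delta-\Delta)^2\lesssim\epsilon^2$.
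\end{lemma}

\begin{proof}
For $\Theta\ge0$ we have $(\sqrt{T_+}-\Theta)^2\le\min\{|T-\Theta^2|,(T-\Theta^2)^2/\Theta^2\}$.
Treating $\Theta\le\epsilon$ and $\Theta>\epsilon$ separately gives
\begin{equation}\label{root}
\E T=\Theta^2,\quad\Var T\lesssim\epsilon^2\Theta^2+\epsilon^4
\quad\Longrightarrow\quad\E(\sqrt{T_+}-\Theta)^2\lesssim\epsilon^2 .
\end{equation}
In (a), with $u=\E U$, the inner product has mean $\|u\|^2$ and variance
$2\langle u,Gu\rangle+\|G\|_{\HS}^2$. So \eqref{root} applies.

In (b), put $u=f_0+e-g$ and $\Theta=\|u\|_{Q'}$. Then $\E T=\Theta^2$. Conditioning on the pilots,
\[
\Var T\le2\|G\|_{\HS}\Theta^2+\|G\|_{\HS}^2+\frac1K\int v\,\{u^2+G(x,x)\}^2dQ' .
\]
Here $\|G\|_{\HS}\lesssim\epsilon^2$. Since $u$ and $G_2(x,x)$ are bounded, the last term is
$\lesssim K^{-1}\|v\|_\infty(\Theta^2+\epsilon^2)+\epsilon^4$. So \eqref{root} applies again. Finally,
$|\Theta-\Delta|\le\|e\|_Q+2\{1-Q'(\X)\}^{1/2}$, and truncation at $2\ge\Delta$ does not increase
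the error.
\end{proof}

The next lemma replaces all regularity conditions on the design. Let $\mu$ be a measure of mass at
most one such that $\tilde r=dQ/d\mu$ has $\|\tilde r\|_{L_q(\mu)}\le C$. Let $\eta$ be a Poisson
process of intensity $k\mu\otimes\mathrm{Leb}$ or, when $\mu$ is a probability, a sample of $k$
independent labelled points from $\mu$. Define
\[
\pi_l(z)=\PP\{l(z,\eta)=l\},\qquad\pi_l(x)=\int_0^1\pi_l(x,a)\,da,\qquad
p_l=\min\{1,J_lH_l^{-d}/k\}.
\]

\begin{lemma}\label{L2}
Suppose that $J_0\ge k$ and that the ratios $J_l/J_{l+1}$ are bounded by a constant. For $l\le L+1$,
\begin{equation}\label{mass}
\int\pi_l\,dQ\lesssim p_l^{\gamma},\qquad\int\tilde r^2\pi_l\,d\mu\lesssim p_l^{2\gamma-1}.
\end{equation}
Let $G$ be a positive semidefinite kernel that vanishes unless its arguments lie in the same dyadic
cube of side $H_l$. If $G(x,x)\lesssim\pi_l(x)/J_l$, then
\begin{equation}\label{HS}
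\|G\|_{\HS}^2\lesssim\frac{p_l^{2\gamma-1}}{kJ_l}.
\end{equation}
\end{lemma}

\begin{proof}
From any finite set of points, choose a subset whose vectors $\phi(y)$ form a basis of their span
with the largest volume. By Cramer's rule it represents every point of the set. This is Auerbach's
argument, in the form used by \citet{AK}. Hence at most $D$ points of the set are not represented by
a subset of the others. Apply this inside a cell $E$. Exchangeability of $k+1$ points, or the Mecke
equation, gives
\[
\int_E\PP\{\text{no subset of }\eta\cap E\text{ represents }x\}\,d\mu(x)\,da\le D/k .
\]
If $l(z,\eta)=l\ge1$, then $x$ is not represented in its cell of level $l-1$. A cell of level $l$
contains boundedly many of these. A cell of level $0$ has mass at most $1/J_0\le1/k$. So the integral
of $\pi_l$ over any cell of level $l$ is $O(1/k)$, and
\[
\int_I\pi_l\,d\mu\lesssim J_l/k\quad\text{for every dyadic cube $I$ of side }H_l .
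\]
Summing over $I$ gives $\int\pi_l\,d\mu\lesssim p_l$. Since $0\le\pi_l\le1$, H\"older's inequality
gives \eqref{mass}. Finally,
\[
\|G\|_{\HS}^2\le\sum_I\Big(\int_IG(x,x)\,dQ\Big)^2
\lesssim\frac1{J_l^2}\sum_I\int_I\pi_l\,d\mu\int_I\tilde r^2\pi_l\,d\mu
\lesssim\frac1{kJ_l}\int\tilde r^2\pi_l\,d\mu .\qedhere
\]
\end{proof}

When $l(z,\eta)\le L$, the weights $w(z,\cdot,\eta)$ reproduce polynomials of degree $t$, and their
absolute values sum to at most $D$. Taylor's theorem therefore gives
$|\sum_yw(z,y,\eta)f_0(y)-f_0(x)|\lesssim H_{l(z,\eta)}^\zeta$. This also holds at level $L+1$. Hence
$\beta(x)=\sum_{y\in\eta}W(x,y,\eta)f_0(y)-f_0(x)$ satisfies
\begin{equation}\label{bias}
|\beta|\le C,\qquad
\E\|\beta\|_Q^2\lesssim h^{2\zeta}+\sum_{H}b(H),\qquad
b(H):=H^{2\zeta}\{J(H)H^{-d}/k\}^{\gamma},
\end{equation}
where the sum is over dyadic $H\in[h,1]$. We used \eqref{mass}. The lower levels together contribute
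$O(h^{2\zeta})$, and level $L+1$ contributes $O(b(1))$.

\subsection{Proof of Theorem \ref{T1}}

Here $\mu=P$, $k=N$ and $h^{2\zeta}\asymp\rI^2$.

\emph{Step 1: sums over levels.} By \eqref{J}, $b(H)$ is of the order of the largest of three
monomials in $H$, with exponents
\[
2\zeta-\gamma d,\qquad2\zeta-\gamma(2\zeta+d/2),\qquad2\zeta-\gamma(\zeta+d).
\]
The choice of $h$ gives $Nh^d\ge1$, $Nh^{2\zeta+d/2}\ge1$ and $N\sqrt M\,h^{2\zeta+d}\ge1$. Hence
$J(h)h^{-d}\le2N$ and $b(h)\lesssim h^{2\zeta}$. It also gives $J(1)=1$ and
$b(1)=N^{-\gamma}\le h^{2\zeta}$. Thus each monomial is $O(h^{2\zeta})$ at both ends of $[h,1]$.

Put $\omega_l=b(H_l)/h^{2\zeta}$ at an upper level, and $\omega_l=2^{-i/2}$ at the lower level
$(h,2^iJ(h))$. The sums over dyadic $H$ are geometric unless one of the three exponents vanishes, and
they have $O(\log N)$ terms. Therefore
\begin{equation}\label{omega}
\omega_l\lesssim1,\qquad\sum_{l\le L}\omega_l^{1/4}\lesssim\sqrt{\ell_N},\qquad
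\E\|\beta\|_Q^2\lesssim\ell_Nh^{2\zeta}.
\end{equation}

\emph{Step 2: the covariance of the pilot.} Write $W_y=W(\cdot,y,\eta)$ and
$\Sigma=\E\sum_{y\in\eta}W_y^{\otimes2}$. Given the labelled covariates, the pilot has mean
$f_0+\beta$. The noise contributes at most $\Sigma$ to its expected conditional covariance. With
$\Gamma(y,y')=\E f_1(y)f_1(y')$, the subject effects contribute
\[
\E\sum_{y,y'\text{ in the same subject}}\Gamma(y,y')\,W_y\otimes W_{y'} .
\]
The weights do not use the identities of the subjects, and the $N$ points are exchangeable. With
$\vartheta=(m-1)/(N-1)\le1/n$, this contribution therefore equals
\[
(1-\vartheta)\,\E\sum_y\Gamma(y,y)W_y^{\otimes2}
+\vartheta\,\E\Big(\sum_yf_1(y)W_y\Big)^{\otimes2}.
\]
The first part is at most $\Sigma$, and the second has diagonal at most $D^2/n$. In Lemma
\ref{L1}(b) take $e=\E\beta$ and $G_1=2\Sigma$, and let $G_2$ be the sum of that second part and
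$\E\beta^{\otimes2}$. Then $e$ and $G_2(x,x)$ are bounded, and
\[
\|e\|_Q^2+\int G_2(x,x)\,dQ\lesssim\ell_Nh^{2\zeta}.
\]

\emph{Step 3: bounds on $\Sigma$.} Write $W_y=\sum_{l\le L}W_{y,l}$, where $W_{y,l}(x)$ is the part
of the integral over $a$ on which $l((x,a),\eta)=l$. On that part, $a$ and the label of $y$ lie in
the same interval of length $1/J_l$. Hence $|W_{y,l}|\le1/J_l$. Also
$\E\sum_y|W_{y,l}(x)|\le D\pi_l(x)$. So $\Sigma_l=\E\sum_yW_{y,l}^{\otimes2}$ has
\begin{equation}\label{diag}
\Sigma_l(x,x)\le D\pi_l(x)/J_l ,
\end{equation}
and it vanishes unless its arguments lie in the same cube of side $H_l$.

At an upper level, $J_l\ge H_l^{d/2-2\zeta}$ gives
\[
\frac{p_l^{2\gamma-1}}{NJ_l}\le\Big(\frac{J_lH_l^{-d}}N\Big)^{2\gamma}\frac{H_l^d}{J_l^2}\le b(H_l)^2 .
\]
At a lower level the left side is at most $2^{-i}h^{2\zeta-d/2}/N\le2^{-i}h^{4\zeta}$. By
\eqref{mass}, \eqref{HS} and \eqref{diag}, every level satisfies
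\[
\|\Sigma_l\|_{\HS}^2+\frac1N\int r\,\Sigma_l(x,x)^2dQ\lesssim\omega_l^2h^{4\zeta}.
\]
The last term in \eqref{J} gives $1/(MJ_l^2)\le(hH_l)^{2\zeta}$ at upper levels and
$1/(MJ_l^2)\le4^{-i}h^{4\zeta}$ at lower levels. Hence
\[
\frac1M\int\Sigma_l(x,x)^2dQ\lesssim\frac{p_l^\gamma}{MJ_l^2}\lesssim\omega_lh^{4\zeta}.
\]
Apply \eqref{CS} with $\theta_l=\omega_l^{1/4}$, then the triangle inequality and \eqref{omega}.We obtain
\begin{equation}\label{three}
\|\Sigma\|_{\HS}+\Big(\frac1M\int\Sigma(x,x)^2dQ\Big)^{1/2}
+\Big(\frac1N\int r\,\Sigma(x,x)^2dQ\Big)^{1/2}\lesssim\ell_Nh^{2\zeta}.
\end{equation}
Lemma \ref{L1}(b), with $v=1$, $K=M$ and $\epsilon^2=\ell_Nh^{2\zeta}$, completes the proof. \qed

\subsection{Proof of Theorem \ref{T3}(a)}

First let $\zeta\ge d/4$ or $M<N$. Then $N^{-2\zeta/d}\lesssim\rII^2$, so the choice $M=\infty$ gives
$h^{2\zeta}\lesssim\rII^2$. The three steps above remain valid, without the middle term of
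\eqref{three}. For \eqref{Qhat} we have $K=N$ and $v=\min(r,\kappa N^{1/q})\le r$. Also
$\|v\|_\infty/N\le\kappa N^{-\gamma}$, and the moment bound gives $1-Q'(\X)\le\kappa N^{-\gamma}$.
Lemma \ref{L1}(b) proves the claim.

Now let $\zeta<d/4$ and $M\ge N$. A target fold is too small with probability at most $2/M$, by
Chebyshev's inequality. As $\hat\Delta$ and $\Delta$ are bounded, this costs $O(1/N)$, and we may
treat $\eta$ as an exact Poisson process. Lemma \ref{L2} applies with $\tilde r=\max(1,r)$.

We need to control how many insertions can affect a given point $z$. Define
\[
V_l(\eta)=\{y:\ y\in S(z,\eta+y),\ l(z,\eta+y)=l\},\qquad\nu_l(z,\eta)=\Lambda(V_l(\eta)),
\]
and $\nu=\sum_l\nu_l$. Let $\pi_l'$ be defined like $\pi_l$, but for a process of intensity
$\Lambda/2$. It too satisfies the conclusions of Lemma \ref{L2}.

\begin{lemma}\label{L3}
For every $z$, we have $\E\nu_l(z,\eta)^2\lesssim\pi_l'(z)$ and $\E\nu(z,\eta)^2\lesssim1$.
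\end{lemma}

\begin{proof}
We suppress $z$. The set $S(\eta)$ is the first admissible subset of $\eta$ in an order that does
not depend on $\eta$. Hence
\begin{equation}\label{stable}
S(\eta)\subset\eta'\subset\eta\quad\Longrightarrow\quad S(\eta')=S(\eta),\quad l(\eta')=l(\eta).
\end{equation}
Colour the points of $\eta$ red or blue by fair coin tosses. The red points $\eta_1$ and the blue
points are independent Poisson processes of intensity $\Lambda/2$.

Fix $\eta$ and $y,y'\in V_l(\eta)$. With probability at least $8^{-D}$, all points of $\eta$ in
$S(\eta)\cup S(\eta+y)\cup S(\eta+y')$ are red. By \eqref{stable}, we then have $y,y'\in V_l(\eta_1)$.
Moreover, no blue point $y''$ lies in $V_l(\eta_1)$, because $S(\eta_1+y'')=S(\eta)$ consists of red
points. Given $\eta_1$, the blue points avoid $V_l(\eta_1)$ with probability $e^{-\nu_l(\eta_1)/2}$.
Integrating over $y,y'$ and using $xe^{-x/2}\le1$,
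\[
8^{-D}\,\E\nu_l(\eta)^2\le\E\big[\nu_l(\eta_1)^2e^{-\nu_l(\eta_1)/2}\big]\le\E\nu_l(\eta_1).
\]
By the Mecke equation, $\E\nu_l(\eta_1)=2\E[|S(\eta_1)|1\{l(\eta_1)=l\}]\le2D\pi_l'(z)$. The same
argument for $\bigcup_lV_l$ gives $\E\nu^2\le2D\,8^D$.
\end{proof}

For a bounded function $f$, put $\Psi_f(x)=\int W(x,y,\eta+y)f(y)\,d\Lambda(y)$. Given $\eta$, the
pilot \eqref{pilot2} has mean $\Psi_{f_0}$. By the Mecke equation, $\E\Psi_{f_0}=f_0+\E\beta$. Since
$J\equiv1$ and $2\zeta<\gamma d$, the sum in \eqref{bias} is dominated by $H=h$. So $e=\E\beta$ is
bounded, and
\[
\|e\|_Q^2\lesssim k^{-2\zeta/d}\lesssim M^{-2\zeta/d}+N^{-4\zeta/(4\zeta+d)} .
\]

Given $\eta$, the pilot is an average of $N$ identically distributed terms. Since
$\E(Y_{ij}^2\mid X_{ij})\le3$, each term has second moment at most
$3k\int W(\cdot,y,\eta+y)^{\otimes2}d\Lambda(y)$. Two terms from the same subject have covariance
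$\E(\Psi_{f_1}^{\otimes2}\mid\eta)$, and terms from different subjects are independent. Using the
Mecke equation once more, with $\Sigma=\E\sum_{y\in\eta}W(\cdot,y,\eta)^{\otimes2}$,
\[
\Cov(\tilde f)\preceq G_1+G_2,\qquad G_1=\frac{3k}N\Sigma+\Cov(\Psi_{f_0}),\qquad
G_2=\frac1n\E\Psi_{f_1}^{\otimes2}.
\]
If $|f|\le1$, then $|\Psi_f(x)|\le\int\nu((x,a),\eta)\,da$. Also $\Sigma(x,x)\le D$ and $2k\ge N$. So
Lemma \ref{L3} gives
\[
G_2(x,x)\lesssim1/n,\qquad G_1(x,x)\lesssim k/N .
\]

It remains to bound $\|G_1\|_{\HS}$. Write $\Psi_{f_0}=\sum_l\Psi_l$, where
$\Psi_l(x)=\int\psi_l(x,a)\,da$ and
\[
\psi_l(z)=\int w(z,y,\eta+y)\,1\{l(z,\eta+y)=l\}\,f_0(y)\,d\Lambda(y).
\]
Because the cells are nested, $\psi_l(z)$ depends only on the points of $\eta$ in the level-$l$ cell
of $z$. Its values in different cells are therefore independent. Hence $\Cov(\Psi_l)$ vanishes
between different cubes of side $H_l$. Splitting the integral over $a$ into its $J_l$ intervals, and
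using $|\psi_l|\le\nu_l$,
\[
\Var\Psi_l(x)\le\frac1{J_l}\int\E\psi_l(x,a)^2da\lesssim\frac{\pi_l'(x)}{J_l}.
\]
The kernels $\Sigma_l$ satisfy \eqref{diag} as before. Thus \eqref{HS} applies to both $\Sigma_l$ and
$\Cov(\Psi_l)$. Their Hilbert--Schmidt norms are $O(k^{-1/2}\theta_l^2)$, where
$\theta_l^2=(h/H_l)^{d(\gamma-1/2)}$ at upper levels and $\theta_l^2=2^{-i/2}$ at lower levels. Since
$\gamma>1/2$, we have $\sum_l\theta_l\lesssim1$. Now \eqref{CS} and $M\ge k$ give
\[
\|G_1\|_{\HS}+\Big(\frac1M\int G_1(x,x)^2dQ\Big)^{1/2}\lesssim\frac{\sqrt k}N\le N^{-4\zeta/(4\zeta+d)}.
\]
Lemma \ref{L1}(b), with $v=1$, $K=M$ and $\epsilon=\rII$, completes the proof. \qed

\subsection{Proof of Theorem \ref{T4}(b)}

The weights in this proof adapt the flattening device of \citet{DK}. Take a dyadic
$h\asymp N^{-3/(4\zeta+2d)}$, so that $h^\zeta\asymp\rho_*$ and $h\lesssim N^{-1/d}$. For a dyadic
cube $I$, let $\phi_I$ be the vector of monomials in the coordinates that map $I$ onto $\X$. Put
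$\beta_I=\int_If_0\phi_I\,dP$.

Let $u_H$ be the piecewise Taylor polynomial of $f_0$, of degree $t$, on the cubes of side $H$, and
let $u_2=0$. On each such cube $u_H-u_{2H}$ is a polynomial of size $O(H^\zeta)$, so its coefficients
in $\phi_I$ are $O(H^\zeta)$. Telescoping one factor in $\int f_0^2\,dP$ gives
\begin{equation}\label{tele}
\|f_0\|_P^2\lesssim h^\zeta\|f_0\|_P+\sum_{H\ge h}H^\zeta\sum_{I\text{ of side }H}\|\beta_I\|_2 .
\end{equation}
Let $N_I$ count the covariates of the third source fold in $I$, and define
\[
\Theta_H^2=\sum_{I\text{ of side }H}\frac{\|\beta_I\|_2^2}{1+N_I},\qquad
U=\sum_{H\ge h}H^\zeta(H^{-d}+N)^{1/2}\Theta_H .
\]
If $f_0=0$, then $U=0$. In general, \eqref{tele} and the Cauchy--Schwarz inequality give
\begin{equation}\label{Ulow}
\|f_0\|_Q^2\le\kappa\|f_0\|_P^2\lesssim h^{2\zeta}+U .
\end{equation}

On each of the first two folds, estimate $\beta_I$ by $N^{-1}\sum Y_{ij}\phi_I(X_{ij})1\{X_{ij}\in I\}$.
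Given the third fold, this gives two independent unbiased estimates of the vector
$(\beta_I/\sqrt{1+N_I})_I$. Their covariance is at most the sum of two matrices. One is diagonal,
with entries $CP(I)/\{N(1+N_I)\}$. The other comes from the subject effects, and has trace at most
$Dn^{-1}\sum_IP(I)^2/(1+N_I)$. For the binomial variable $N_I$,
\[
\E\frac{P(I)}{1+N_I}\le\frac1N,\qquad\E\frac{P(I)^2}{(1+N_I)^2}\le\min\Big\{\frac2{N^2},\frac{P(I)}N\Big\}.
\]
Lemma \ref{L1}(a) therefore provides an estimator with
\[
\E(\hat\Theta_H-\Theta_H)^2\lesssim N^{-2}\min(H^{-d},N)^{1/2}+(nN)^{-1}.
\]
Let $\hat U$ be $U$ with $\hat\Theta_H$ in place of $\Theta_H$. Using $n\gtrsim\sqrt N$ and
$\zeta<d/4$,
\begin{align*}
\E|\hat U-U|&\lesssim\sum_{h\le H\le N^{-1/d}}H^{\zeta-d/2}N^{-3/4}
+\sum_{H>N^{-1/d}}\big(H^{\zeta-d/4}N^{-1/2}+H^\zeta n^{-1/2}\big)\\
&\lesssim h^{\zeta-d/2}N^{-3/4}+n^{-1/2}\lesssim\rho_*^2 .
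\end{align*}
The last step uses $n\gtrsim\rho_*^{-4}$. Reject when $\hat U>C\rho_*^2/\alpha$. Markov's inequality
and \eqref{Ulow} bound both error probabilities by $\alpha$ when $C_\alpha$ is large. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Reduction to independent cores}

We treat each term of the rate separately and then take the largest. For each term we construct two
priors, $H_0$ and $H_1$. With prior probability at least $0.99$, each lies in the model and satisfies
its hypothesis. The two mixture laws of the data are within total variation distance $0.2$. The
worst-case error probabilities of any test then sum to more than $1/2$. In Scenario II, the function
$r$ is the same under both priors.

For $n^{-1}$, let $P=Q$ be uniform and $\varepsilon_{ij}=0$. Let $f_0$ be the constant $0$ or the
constant $c/\sqrt n$. Let $f_0+f_i$ be a random constant in $\{-\frac12,\frac12\}$ with mean $f_0$.
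The data reduce to $n$ coin tosses, and the Kullback--Leibler divergence is $O(c^2)$.

For all other terms, take $f_i=0$ and $Y_{ij}\in\{-1,1\}$ with conditional mean $f_0(X_{ij})$. Given
an integer $K$, choose $K$ disjoint cubes in $\X$ with side of order $K^{-1/d}$. Call the concentric
cubes of half the side \emph{cores}. Put
\[
\tau=c_0K^{-\zeta/d},
\]
where $c_0$ is a sufficiently small constant. Sums of smooth bumps show that any values in
$[-\tau,\tau]$ on the cores are taken by a function in $\mathcal H^\zeta$. Both $P$ and $Q$ will be
mixtures of the uniform distributions on the cores. A core is \emph{null} if $f_0=0$ on it. It is
\emph{active} if $f_0=\pm\tau$ on it, with an independent random sign.

We replace the source sample by a Poisson sample of total intensity at least $100N$. Where stated, we
do the same for the target sample, with intensity at least $100M$. The covariate distribution is the
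normalised intensity. By Chebyshev's inequality, each original sample can be extracted from the
Poisson one except with probability $1/98$. So it is enough to bound the total variation distance by
$0.1$ in the Poisson experiment.

Given $j$ responses in a core, the $\chi^2$ divergence of the active law from the null law is
\begin{equation}\label{chi}
\chi_j=\tfrac12\{(1+\tau^2)^j+(1-\tau^2)^j\}-1,\qquad\chi_0=\chi_1=0,\qquad\chi_j\le2^j\tau^4 .
\end{equation}
For a Poisson number of responses with mean $\lambda$, it is $\cosh(\lambda\tau^2)-1$. This is at most
$\lambda^2\tau^4$ when $\lambda\tau^2\le1$. Squared Hellinger distance is at most the $\chi^2$
divergence and is subadditive over independent cores. A small sum of these divergences therefore
gives a small total variation distance.

\subsection{Proofs of Theorems \ref{T2} and \ref{T3}(b)}

\paragraph{The term $N^{-4\zeta/(4\zeta+d)}$.}
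This is Ingster's construction. Let $P=Q$ be uniform on $K=\lceil N^{2d/(4\zeta+d)}\rceil$ cores. All
cores are null under $H_0$ and all are active under $H_1$. With $\lambda=100N/K$, the divergences sum
to $K\lambda^2\tau^4\lesssim c_0^4$. The norm $\|f_0\|_Q$ is $0$ or $\tau$.

\paragraph{The term $N^{-\gamma}$.}
Take two cores. Give the first one source mass $p=1/(10N)$ and target mass $p^\gamma$. Then
$\|r\|_{L_q(P)}\le2$. Let $f_0$ vanish on the second core, and equal $0$ or $\tau$ on the first. With
probability at least $0.9$, none of the $N$ source covariates falls in the first core. The squared
norm is $0$ or $\tau^2p^\gamma$.

\paragraph{The term $M^{-1}$ in Scenario I.}
Take two cores of equal source mass, with $f_0=\tau$ on the first and $f_0=0$ on the second. The first
has target mass $0$ under $H_0$ and $1/(10M)$ under $H_1$. Then $r\le2$, and the laws of the $M$
target covariates are within distance $0.1$. The squared norm is $0$ or $\tau^2/(10M)$.

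\paragraph{The mixed term in Scenario I.}
Let $K=2\lceil(N\sqrt M)^{d/(2\zeta+d)}\rceil$, and let $P$ be uniform on the cores. Arrange the cores
in pairs and choose one core from each pair at random. Let $Q$ be uniform on the chosen cores, so
that $r\le2$. Under $H_1$ the chosen cores are active and the others are null. Under $H_0$ the roles
are reversed. The norm is $\tau$ under $H_1$ and $0$ under $H_0$.

The $M$ target covariates have the same law under both priors. They reveal the choice in at most $M$
pairs, and the other choices remain independent and uniform. In those other pairs the source data
have the same conditional law under $H_0$ and $H_1$. With $\lambda=100N/K$, the revealed pairs
contribute at most $2M\lambda^2\tau^4\lesssim c_0^4$ to the squared Hellinger distance.

\paragraph{The terms with exponent $2\zeta/d$.}
We match moments, as in lower bounds for estimating a support size \citep{WY}. The feature specific
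to regression is that a single response carries no information about whether a core is active. So
only moments of order two and higher have to be matched, while the loss depends on the moment of
order zero or one.

Let $\bar N=N$ in Scenario I and $\bar N=N+M$ in Scenario II. For $B>0$ and an integer $s\ge1$, put
$a_i=1+Bi^2$ and define the signed measure
\[
\xi=\delta_1+2\sum_{i=1}^s(-1)^i\,\frac{\binom{2s}{s+i}}{\binom{2s}{s}}\,a_i^{-2}\,\delta_{a_i}.
\]
For any function $F$,
\[
\int a^2F(a)\,d\xi(a)=\binom{2s}{s}^{-1}\sum_{i=-s}^s(-1)^i\binom{2s}{s+i}F(1+Bi^2).
\]
This is a finite difference of order $2s$ in $i$, so it vanishes if $F$ is a polynomial of degree
less than $s$. Hence
\begin{equation}\label{match}
\int a^j\,d\xi=0\quad(2\le j\le s+1),\qquad\int_{a>1}a\,d|\xi|\le\frac2B\sum_{i\ge1}i^{-2}\le\frac4B .
\end{equation}

Draw weights $U_1,\dots,U_K$ independently from $|\xi|/\|\xi\|$, where $\|\xi\|\ge1$ is the total
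mass of $|\xi|$. Let $P$ give the cores masses proportional to these weights. In Scenario I, $Q$ is
uniform on the cores and may be revealed. In Scenario II, $Q=P$ and $r\equiv1$. Under $H_1$, a core
is active if its weight is a positive atom of $\xi$. Under $H_0$, it is active if its weight is a
negative atom. All other cores are null.

Put $\lambda=100\bar N/K$. A core of weight $a$ receives a Poisson number of points with mean
$\lambda a$. Each point is a source observation with probability $N/\bar N$, and a target covariate
otherwise. As all weights are at least one, the total intensities are large enough. Let
$\mathsf A_j$ and $\mathsf N_j$ be the laws of the data in an active and in a null core, given $j$
points. They do not depend on the weight, and they coincide for $j\le1$. The difference between the
two mixture laws in one core is thus
\[
\sum_{j\ge2}(\mathsf A_j-\mathsf N_j)\,\frac1{\|\xi\|}\int e^{-\lambda a}\frac{(\lambda a)^j}{j!}\,d\xi(a).
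\]
Expand the exponential. By \eqref{match}, all terms of total degree at most $s+1$ in $a$ vanish. The
absolute values of the coefficients of $(\lambda a)^i$ sum to at most $2^i/i!$. Over all $K$ cores,
the total variation distance is therefore at most
\begin{equation}\label{TV}
K\sum_{i\ge s+2}\frac{(2\lambda a_s)^i}{i!}.
\end{equation}

Take $B=1600A^2$, $s=\lceil\log_2(10^6B\bar N)\rceil$ and $K=\lceil5000Bs\bar N\rceil$. Since
$a_s\le2Bs^2$ and $i!\ge(i/e)^i$, the $i$-th term of the sum is at most $(4e\lambda Bs)^i\le4^{-i}$.
So \eqref{TV} is at most $K4^{-s}\le0.01$.

By \eqref{match} and Markov's inequality, the weights that exceed one sum to at most $400K/B$ with
probability at least $0.99$. On this event $r\le2$, and in both scenarios the corresponding cores
have target mass at most $1/(4A^2)$. Cores of weight one are active under $H_1$ and null under $H_0$.
Hence
\[
\|f_0\|_Q\le\frac{\tau}{2A}\ \text{ under }H_0,\qquad\|f_0\|_Q\ge\frac\tau2\ \text{ under }H_1 .
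\]
As $\tau^2\ge c_A(\bar N\log\bar N)^{-2\zeta/d}$, this proves Theorems \ref{T2}(a) and \ref{T3}(b).

For Theorem \ref{T2}(b), use the same construction in Scenario I, with $s$ fixed and $B=s^{-2}$. All
weights lie in $[1,2]$, so $1/2\le r\le2$. With $K=\lceil C_sN^{(s+2)/(s+1)}\rceil$ and $C_s$ large,
\eqref{TV} is at most $e^4K\lambda^{s+2}\le0.01$. The functional $F\mapsto\int a^2F\,d\xi$ uses $s+1$
nodes and annihilates polynomials of degree less than $s$. It is therefore a nonzero multiple of the
divided difference of order $s$. The $s$-th derivative of $F(a)=a^{-2}$ does not vanish, so
$\int d\xi\ne0$. Thus the probability that a core is active differs between $H_0$ and $H_1$ by a
constant depending only on $s$. For large $C_s$, Chebyshev's inequality shows that with probability
$0.99$ under each prior, $\|f_0\|_Q$ lies in one of two intervals at distance $c_s\tau$. The risk is
therefore at least $c_s'K^{-2\zeta/d}$. Taking $s$ large completes the proof. \qed

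\subsection{Proof of Theorem \ref{T4}(a)}

We hide the active cores among a few heavy null cores. The same device gives the lower bound for
testing whether two discrete distributions are equal \citep{Batu,CDVV}.

Let $K=\lceil200N^{3d/(4\zeta+2d)}\rceil$. Since $\zeta<d/4$, we have $\lambda=100N/K\le1/2$. Let
$Q$ be uniform on the cores. Independently, each core is \emph{heavy} with probability $\lambda/100$
and \emph{light} otherwise. A heavy core has source intensity $1$, and a light core has intensity
$\lambda$. Under $H_0$ all cores are null. Under $H_1$ the light cores are active and the heavy cores
are null.

With probability at least $0.99$ there are at most $\lambda K$ heavy cores. The total intensity is
then at most $2\lambda K$, so $r\le2$. On the same event, $\|f_0\|_Q^2\ge\tau^2/2$ under $H_1$.

Under $H_0$, a core contains $j$ observations with probability at least $\lambda/(100e\,j!)$. By
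\eqref{chi}, the $\chi^2$ divergence in one core is at most
\[
\sum_{j\ge2}\frac{(\lambda^j/j!)^2}{\lambda/(100e\,j!)}\,\chi_j\lesssim\lambda^3\tau^4 .
\]
The sum over the cores is $\lesssim c_0^4N^3K^{-2-4\zeta/d}\lesssim c_0^4$. Since $\tau\asymp\rho_*$,
this proves the testing bound.

Given a confidence set, reject $f_0=0$ if the set contains a function of $L_2(Q)$ norm at least
$c\rho_*$. This is a valid test because $Q$ is fixed, and its type II error is at most $0.1$. So for
some source distribution it rejects with probability at least $0.35$ when $f_0=0$. The set also
contains $0$ with probability at least $0.9$. Its diameter is therefore at least $c\rho_*$ with
probability at least $1/4$. \qed

\end{document}
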